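\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hI}{\hat{\mathcal{I}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\hat{\theta}}

\title{Deriving the Adversarial Influence Function from a Single Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adversarial influence function (AIF) is the derivative of an adversarially trained model with respect to the attack radius at zero. Deng, Dwork, Wang and Zhang derived its closed form from Danskin's theorem and a stationarity equation for the robust optimizer. We give a half-page proof that needs neither. We take one worst-case attack against the \emph{predicted} optimizer and hold it fixed. The problem becomes smooth, and Taylor's formula shows that the prediction is right. The proof uses two derivatives instead of three and no global convexity. We also make explicit two provisos on which the original formula relies, and compute the AIF when the best linearized attack is not unique.
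\end{abstract}

\section{Introduction}
Adversarial training \cite{GSS,Madry} fits a model to worst-case perturbations of its data. If $g(\theta,\Delta)$ is the empirical risk of the parameter $\theta$ on inputs perturbed by $\Delta$, and $\eps U$ is the set of allowed perturbations, it computes
\begin{equation}\label{eq:robust}
\hth_\eps\in\argmin_{\theta\in\Theta}F_\eps(\theta),
\qquad F_\eps(\theta):=\max_{u\in U}g(\theta,\eps u).
\end{equation}
The main theorem of Deng, Dwork, Wang and Zhang \cite[Theorem 4.1]{DDWZ} says that $\hth_\eps=\hth+\eps v+o(\eps)$, where $\hth$ is the ordinary empirical risk minimizer and $v$ is an explicit vector, the adversarial influence function (AIF).

The obstacle to proving this is that $F_\eps$ need not be differentiable, even at $\hth_\eps$. The original proof therefore starts from the differential calculus of maximum functions and studies the worst-case attacks against the unknown point $\hth_\eps$.

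We attack the known point $\hth+\eps v$ instead. Under its own worst-case attack, this point does no better than $\hth_\eps$, by the definition of $\hth_\eps$. But under the same attack its gradient is $o(\eps)$, by the choice of $v$. As the Hessian is positive definite, any nearby point that does at least as well must lie within $o(\eps)$ of it.

Section~\ref{sec:setup} fixes the notation. Section~\ref{sec:aif} states the theorem and compares the proofs. Section~\ref{sec:cases} works out three small examples, and Section~\ref{sec:ext} treats ties between attacks. The proofs are in the appendix; that of the main theorem, in Appendix~\ref{app:main}, is independent of Sections~\ref{sec:cases} and~\ref{sec:ext}.

\subsection{Related work}
\noindent\textbf{Sensitivity of robust optimizers}\quad
The formula proved here is due to \cite{DDWZ}. We keep one step of their proof, the identification of the limiting attack by the equality case of H\"older's inequality. The same linearization underlies the fast gradient sign method \cite{GSS}. Bartl, Drapeau, Ob{\l}\'oj and Wiesel \cite[Theorem 5]{BDOW} prove an analogous formula for Wasserstein balls of finite order around general measures, whereas a separate budget for each sample corresponds to order infinity. Xie and Huo \cite{XH} treat generalized linear models in a joint limit of large samples and small attacks.

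\medskip
\noindent\textbf{Comparison arguments}\quad
Comparing a minimizer with an explicit candidate is a classical device in the theory of M-estimators; see \cite{HP} and the proof of \cite[Theorem 5.23]{vdV}. Turning quadratic growth into a bound on distance is equally standard \cite[Section 4.4]{BS}, and so is bounding a maximum from below by freezing a maximizer. Our contribution is to freeze the attack at the candidate, which makes it unnecessary to differentiate or expand $F_\eps$. We have not seen the AIF derived in this way. No result of the papers above is used in our proofs.

\section{Setup and Notation}\label{sec:setup}
Let $\Theta\subseteq\R^d$ and $\cX\subseteq\R^m$ be compact. Fix data $(x_1,y_1),\dots,(x_n,y_n)$ and a loss $l(\theta,x,y)$ that is continuous in $(\theta,x)\in\Theta\times\cX$. For $\Delta=(\delta_1,\dots,\delta_n)$, put
\[
g(\theta,\Delta)=\frac1n\sum_{i=1}^n l(\theta,x_i+\delta_i,y_i).
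\]
As in \cite{DDWZ}, an $l_p$-attack may move each input by $\eps r$, where $r=\frac1n\sum_i\|x_i\|_p$. The inputs lie in the interior of $\cX$ (see Remark~\ref{rem:provisos}), so for small $\eps$ the set of attacks is $\eps U$, with
\[
U=\{u=(u_1,\dots,u_n):\ \|u_i\|_p\le r\text{ for all }i\}.
\]
We write $\hth$ for a minimizer of $g(\cdot,0)$ over $\Theta$ and $\hth_\eps$ for an arbitrary solution of \eqref{eq:robust}. All these maxima and minima are attained, by compactness. The relevant derivatives are
\[
H=\nabla^2_\theta g(\hth,0),\qquad
a_i=\nabla_x l(\hth,x_i,y_i)\in\R^m,\qquad
B_i=\nabla_{x,\theta}\,l(\hth,x_i,y_i)\in\R^{d\times m}.
\]
In block form, $a:=\nabla_\Delta g(\hth,0)=\frac1n(a_1,\dots,a_n)$ and $B:=\nabla_{\Delta,\theta}\,g(\hth,0)=\frac1n[B_1\ \cdots\ B_n]$. Limits are taken as $\eps\downarrow0$ with the data fixed, and $\sgn(0)=0$.

\section{Adversarial Influence Function}\label{sec:aif}
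\begin{definition}[Empirical AIF \cite{DDWZ}]
The empirical AIF is $\hI:=\lim_{\eps\downarrow0}(\hth_\eps-\hth)/\eps$.
\end{definition}

\begin{theorem}\label{thm:main}
Suppose that $\hth$ is the unique minimizer of $g(\cdot,0)$ and is interior to $\Theta$, that each $l(\cdot,\cdot,y_i)$ is twice continuously differentiable near $(\hth,x_i)$, and that $H$ is positive definite. Let $a_i\ne0$ for all $i$, let $1<p<\infty$, and let $1/p+1/q=1$. Then, for every choice of the robust optimizers $\hth_\eps$, the AIF exists and
\begin{equation}\label{eq:aif}
\hI=-H^{-1}\Phi,\qquad
\Phi=\frac rn\sum_{i=1}^nB_i\phi_i,\qquad
\phi_{i,k}=\frac{|a_{i,k}|^{q-1}\sgn(a_{i,k})}{\big(\sum_{j=1}^m|a_{i,j}|^q\big)^{1/p}}.
\end{equation}
The same holds at the endpoints when there are no ties. For $p=\infty$ this means that no $a_i$ has a zero coordinate, and then $\phi_{i,k}=\sgn(a_{i,k})$. For $p=1$ it means that each $a_i$ has just one coordinate $k$ of largest absolute value, and then $\phi_i=\sgn(a_{i,k})e_k$.
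\end{theorem}

\begin{remark}
In \cite[Theorem 4.1]{DDWZ} the loss is three times continuously differentiable and the empirical risk is strongly convex. These conditions imply our smoothness and uniqueness assumptions. That convexity can be relaxed was already noted in \cite[Section 4.1]{DDWZ}.
\end{remark}

\begin{remark}\label{rem:provisos}
The statement in \cite{DDWZ} mentions neither the boundary of $\cX$ nor ties. Its proof assumes that the attack in the direction $\phi_i$ is feasible and is the only case of equality in H\"older's inequality. Neither proviso can be dropped: Examples~\ref{ex:boundary} and~\ref{ex:tie} satisfy the printed hypotheses and violate the formula. (For $p=1$ the printed expression is undefined.) Theorem~\ref{thm:ties} gives the correct value when there are ties.

Boundary inputs are harmless if $x_i+\eps r\phi_i\in\cX$ for small $\eps$ and $l(\cdot,\cdot,y_i)$ has a $C^2$ extension near $(\hth,x_i)$. Our proof then applies verbatim, with maxima taken over the feasible attacks.
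\end{remark}

\subsection{Comparison with earlier proofs}
The proof in \cite{DDWZ} invokes Danskin's theorem and deduces, in Lemma A.2 there, that $\nabla_\theta g(\hth_\eps,\Delta)=0$ for a worst-case attack $\Delta$ against $\hth_\eps$. It expands this equation using third derivatives, absorbs the remainders in the unknown $\hth_\eps-\hth$ (taking $\hth_\eps\to\hth$ for granted), and finds the limit of $\Delta/\eps$.

The stationarity equation can fail for \emph{every} worst-case attack, even under the hypotheses of the theorem (Example~\ref{ex:stationary}). A complete proof along these lines needs a nonsmooth optimality condition in its place. The proof in \cite{BDOW}, for instance, uses one-sided directional derivatives of the robust objective, a Lagrange multiplier to handle the set of worst cases, and a local inverse of the gradient map.

Our proof replaces the differentiability theorem and the optimality condition by the inequality $F_\eps(\hth_\eps)\le F_\eps(\hth+\eps v)$, which is part of the definition of $\hth_\eps$. This inequality yields both the convergence of $\hth_\eps$ and its first-order term, with no intermediate rate estimate. The only other tools are compactness, H\"older's inequality and Taylor's formula.

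\section{Case Studies}\label{sec:cases}
In the following examples $n=d=1$, $m=2$, $\Theta=[-\frac12,\frac12]$ and $x_1=(1,0)$, so $r=1$. We write $x=x_1+(s,z)$ and take $\cX=[-2,2]^2$ unless stated otherwise. Each loss is a polynomial with empirical risk $\theta^2/2$, and $\hth=0$, $H=1$, $a_1=\phi_1=(1,0)$.

\begin{example}[The robust optimizer need not be stationary]\label{ex:stationary}
Let $p=4$ and $l=\theta^2/2+s+z^2+\theta z$. Then $F_\eps$ is even and strictly convex, so $\hth_\eps=0$, in agreement with \eqref{eq:aif}. Against $\theta=0$, attacks with $z=0$ have loss at most $\eps$. For fixed $\eps$ and small $z\ne0$, the adversary can obtain $(\eps^4-z^4)^{1/4}+z^2=\eps+z^2+O(z^4)>\eps$. Hence $\partial_\theta l=z\neq0$ at every worst-case attack.
\end{example}

\begin{example}[An input on the boundary]\label{ex:boundary}
Let $p=2$, $\cX=[0,1]\times[-1,1]$ and $l=\theta^2/2+(1+\theta)s+\theta z$. Formula \eqref{eq:aif} gives $-1$. But feasibility forces $s\le0$, so the worst-case risk is $\theta^2/2+\eps|\theta|$ and $\hI=0$.
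\end{example}

\begin{example}[A tie]\label{ex:tie}
Keep the loss of Example~\ref{ex:boundary}, with $\cX=[-2,2]^2$ and $p=\infty$. Formula \eqref{eq:aif} again gives $-1$. But $F_\eps(\theta)=\theta^2/2+\eps(1+\theta+|\theta|)$, so $\hI=0$.
\end{example}

\section{Further Extensions}\label{sec:ext}
When several attacks are equally good to first order, the second-order terms decide between them. Let
\[
S=\argmax_{u\in U}a^Tu,\qquad
Q(w,u)=\tfrac12w^THw+w^TBu+\tfrac12u^T\nabla^2_\Delta g(\hth,0)\,u.
\]

\begin{theorem}\label{thm:ties}
Assume only the first sentence of Theorem~\ref{thm:main}. For every $p\in[1,\infty]$ and arbitrary gradients $a_i$, the AIF exists and is the unique minimizer over $\R^d$ of
\[
M(w):=\max_{u\in S}Q(w,u).
\]
\end{theorem}

In Example~\ref{ex:tie}, $M(w)=w^2/2+w+|w|$, whose minimizer is indeed $0$. Auxiliary problems of this kind are familiar in perturbation analysis \cite{BS}, and a similar nonsmooth limit problem appears for $l_\infty$-attacks on generalized linear models in \cite[Theorem 3.5]{XH}. We include the result because it settles the remaining endpoint cases with a few more lines of the same argument.

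\section{Conclusions and Future Work}
The closed form of the AIF follows from comparing the true and the predicted optimizer under one attack, the worst one for the prediction. A natural next step is to carry this comparison over to the population risk. The attacks then range over an infinite-dimensional set, and the compactness of $U$ would need a substitute.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}
Put $v=-H^{-1}\Phi$ and $t_\eps=\hth+\eps v$, which lies in $\Theta$ for small $\eps$. Choose $u_\eps\in U$ so that $\eps u_\eps$ is a worst-case attack against $t_\eps$. Then
\begin{equation}\label{eq:key}
g(\hth_\eps,\eps u_\eps)\le F_\eps(\hth_\eps)\le F_\eps(t_\eps)=g(t_\eps,\eps u_\eps).
\end{equation}

\noindent\textbf{The gradient at $t_\eps$ is $o(\eps)$.}
By the equality case of H\"older's inequality, $u^*=r(\phi_1,\dots,\phi_n)$ is the unique maximizer of $a^Tu$ on $U$. The choice of $u_\eps$ and the differentiability of $g$ at $(\hth,0)$ give
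\begin{equation}\label{eq:attack}
0\le g(t_\eps,\eps u_\eps)-g(t_\eps,\eps u^*)=\eps\,a^T(u_\eps-u^*)+o(\eps).
\end{equation}
So every limit point of $u_\eps$ in the compact set $U$ maximizes $a^Tu$. Thus $u_\eps\to u^*$ and $Bu_\eps\to Bu^*=\Phi=-Hv$. Since $\nabla_\theta g(\hth,0)=0$,
\begin{equation}\label{eq:gradient}
G_\eps:=\nabla_\theta g(t_\eps,\eps u_\eps)=\eps(Hv+Bu_\eps)+o(\eps)=o(\eps).
\end{equation}

\noindent\textbf{The gradient bounds the distance to $\hth_\eps$.}
By \eqref{eq:key} and continuity, every limit point $\theta$ of $\hth_\eps$ in the compact set $\Theta$ satisfies $g(\theta,0)\le g(\hth,0)$. Hence $\hth_\eps\to\hth$, and the segment from $t_\eps$ to $\hth_\eps$ shrinks to $\hth$. Write $h=\hth_\eps-t_\eps$, and let $\lambda>0$ be the least eigenvalue of $H$. For small $\eps$, \eqref{eq:key} and Taylor's formula along this segment give
\[
0\ge g(\hth_\eps,\eps u_\eps)-g(t_\eps,\eps u_\eps)
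=G_\eps^Th+\tfrac12h^T\big(H+o(1)\big)h
\ge-\|G_\eps\|_2\|h\|_2+\tfrac{\lambda}{4}\|h\|_2^2.
\]
Therefore $\|\hth_\eps-\hth-\eps v\|_2=\|h\|_2\le4\|G_\eps\|_2/\lambda=o(\eps)$, that is, $\hI=v$. \qed

\subsection{Proof of Theorem \ref{thm:ties}}
The function $M$ is the sum of $\frac12w^THw$ and a finite convex function, so it has a unique minimizer $v$. Repeat the preceding proof with this $v$ and any $u^*\in S$. By \eqref{eq:attack}, all limit points of $u_\eps$ lie in $S$. The expansion in \eqref{eq:gradient} now gives $G_\eps=O(\eps)$, so the bound $\|h\|_2\le4\|G_\eps\|_2/\lambda$ shows that $w_\eps:=(\hth_\eps-\hth)/\eps$ is bounded.

Let $w$ be a limit point of $w_\eps$, and pass to a sequence along which $w_\eps\to w$ and $u_\eps\to\bar u\in S$. For any $u\in S$ we have $g(\hth_\eps,\eps u)\le F_\eps(\hth_\eps)\le g(t_\eps,\eps u_\eps)$. Expanding both ends to second order at $(\hth,0)$,
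\[
\eps\,a^Tu+\eps^2Q(w_\eps,u)\le\eps\,a^Tu_\eps+\eps^2Q(v,u_\eps)+o(\eps^2).
\]
Since $a^Tu_\eps\le a^Tu$, we may drop the first-order terms. Dividing by $\eps^2$ and passing to the limit gives $Q(w,u)\le Q(v,\bar u)\le M(v)$. This holds for all $u\in S$, so $M(w)\le M(v)$ and $w=v$. Hence $w_\eps\to v$. \qed

\end{document}
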